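\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Norm}[1]{\|#1\|}
\def\gO{\mathcal{O}}
\def\vone{\bm{1}}\def\vzero{\bm{0}}
\def\va{\bm{a}}\def\vb{\bm{b}}\def\vc{\bm{c}}\def\ve{\bm{e}}\def\vg{\bm{g}}
\def\vn{\bm{n}}\def\vs{\bm{s}}\def\vu{\bm{u}}\def\vv{\bm{v}}\def\vw{\bm{w}}
\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vchi{\bm{\chi}}\def\vkappa{\bm{\kappa}}
\def\mA{\bm{A}}\def\mG{\bm{G}}\def\mH{\bm{H}}\def\mI{\bm{I}}\def\mL{\bm{L}}
\def\mM{\bm{M}}\def\mO{\bm{O}}\def\mP{\bm{P}}\def\mS{\bm{S}}\def\mT{\bm{T}}
\def\mU{\bm{U}}\def\mV{\bm{V}}\def\mW{\bm{W}}\def\mX{\bm{X}}\def\mY{\bm{Y}}
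\def\mZ{\bm{Z}}\def\mGamma{\bm{\Gamma}}

\title{Near-Optimal Width-Free PAC-Bayesian Generalization Bounds for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) are a standard model for graph classification, but the number of samples they need under norm constraints has not been determined. We prove a PAC-Bayesian margin bound for ReLU GCNs of depth $d$ whose complexity term is, up to logarithms of the sample size and the number of classes, $\mu^2\gamma^{-2}\prod_l\Norm{\mW_l}_2^2\sum_l r_lr_{l+1}$. Here $\gamma$ is the margin, $r_l$ is the stable rank of the $l$-th weight matrix, and $\mu$ is the feature mass that the graph carries to the readout. Neither the width nor any further power of the depth appears. The result is new already for feedforward ReLU networks, where it lowers Shamir's recent size-independent sample complexity from $\epsilon^{-4}$ to the optimal $\epsilon^{-2}$. We also prove a lower bound, valid on every graph with nonnegative propagation weights, that nearly matches the upper bound in the depth, the stable rank, the margin and the graph factor at once. It shows that a recently stated bound for GCNs that is linear in the stable ranks cannot hold in general, and that the quadratic dependence obtained here is the correct one.
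\end{abstract}

\section{Introduction}
Graph neural networks are routinely trained with more parameters than there are training graphs, and they still predict well on new ones. Norm-based bounds address this by measuring the size of the weights in place of their number. Two norms have distinct roles. The spectral norms fix the scale of the output. The Frobenius norms, through the stable ranks $r_l=\Norm{\mW_l}_F^2/\Norm{\mW_l}_2^2$, limit the number of directions that a layer can use.

PAC-Bayesian analysis \cite{seeger,mcallester} is the usual way of turning these quantities into guarantees for graph convolutional networks (GCNs) \cite{kipf}. This paper asks how many samples a ReLU GCN needs in terms of the two norms, the margin and the graph, and answers with nearly matching upper and lower bounds.

\subsection{Related Works}
Liao, Urtasun and Zemel \cite{liao} carried the margin bound of Neyshabur, Bhojanapalli and Srebro \cite{neyshabur} over to GCNs. The dependence on the graph was refined in \cite{ju,sun}. For depth $d$ and width $h$, the bounds of \cite{neyshabur,liao,sun} multiply $\sum_l r_l$ by $d^2h\ln(dh)$. Our starting point is the work of Yi \cite{yi}. Its main theorem states that this factor can be replaced by $d^2K$, where $K$ is the number of classes, with the graph entering through the diffusion of the constant signal. Its second theorem keeps the factor $d^2h$. The approach is extended to adversarial message passing in \cite{liang}. The derivation in \cite{yi} linearizes the network in its weights and omits the remainder.

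Feedforward networks are GCNs on a single node, and more is known for them. Bartlett, Foster and Telgarsky \cite{bartlett} use $(2,1)$-norms, which can grow with the width at fixed stable rank. The $m^{-1/2}$ bound of Golowich, Rakhlin and Shamir \cite{golowich}, for $m$ samples, is free of the width but involves $\prod_l r_l$. Bounds in Schatten norms \cite{ledent} and the description-length bound for smooth activations \cite{daniely19} depend polynomially on the width. Depth two is well understood \cite{vardi,daniely24}. Strong lower bounds are known when the nonlinearity is an arbitrary Lipschitz map \cite{daniely24,magen}, but they do not apply to ReLU layers.

The closest result is due to Shamir \cite{shamir}. For scalar-valued feedforward networks with unit spectral norms and any $1$-Lipschitz activations vanishing at zero, he shows that $\tilde\gO(\epsilon^{-4}\sum_l r_lr_{l+1})$ samples bring the Rademacher complexity below $\epsilon$. He notes that the fourth power is the price of his method.

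\subsection{Motivation and Contributions}
\textbf{Motivation.} In terms of spectral and Frobenius norms alone, the established bounds pay for the width, or for the product of all stable ranks, or converge at the rate $m^{-1/4}$. The main theorem of \cite{yi} would avoid all three costs. We would like to know what a bound of that kind can achieve.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{A width-free bound at the optimal rate.} Theorem~\ref{thm:upper} has complexity $\sum_l r_lr_{l+1}$, quadratic dependence on the inverse margin, and a fast rate when the training margin loss is small. For nonnegative propagation matrices its graph factor is at most that of \cite{yi}. Corollary~\ref{cor:rad} improves $\epsilon^{-4}$ in \cite{shamir} to $\epsilon^{-2}$ for ReLU networks.
\item \textbf{A nearly matching lower bound.} Theorem~\ref{thm:lower} shows that for layers of stable rank $r$ the upper bound is tight up to logarithms and a factor $r^{\eta}$, for every $\eta>0$. Consequently \cite[Theorem 1]{yi} is false as stated, and Theorem~\ref{thm:upper} is close to the best statement that can replace it.
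\end{itemize}

Section~\ref{sec:prelim} fixes the setting and describes the method, including the parts taken from earlier work. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conc} lists what remains open. Auxiliary lemmas are proved in the Appendix.

\textbf{Notation.} Vectors and matrices are bold, $\ve_j$ is a standard basis vector, $[b]=\{1,\dots,b\}$, and $|\mL|$ is the entrywise absolute value. We write $\Norm{\cdot}$ for the Euclidean norm, and $\Norm{\cdot}_2$, $\Norm{\cdot}_F$ for the spectral and Frobenius norms. Constants in $\gO(\cdot)$ are absolute unless stated otherwise, and $\tilde\gO(\cdot)$ also hides logarithms.

\section{Preliminaries}\label{sec:prelim}
A sample $z=(\mL,\mX,y)$ consists of the propagation matrix $\mL\in\R^{n\times n}$ of a graph, node features $\mX\in\R^{n\times h_0}$, and a label $y\in[K]$. The graph and its size may vary between samples. With $\phi(t)=\max\{t,0\}$ applied entrywise, a GCN of depth $d\ge2$ computes
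\begin{align}
\mH_0=\mX,\qquad \mH_l=\phi(\mL\mH_{l-1}\mW_l)\quad(1\le l<d),\qquad f_{\vw}(z)^T=\tfrac1n\vone^T\mH_{d-1}\mW_d .
\end{align}
The matrices $\mW_l\in\R^{h_{l-1}\times h_l}$ are nonzero, and $h_d=K$. Predictors never use the label of $z$.

\textbf{Vanilla and random walk GCNs.} These take for $\mL$ the adjacency matrix with self-loops, normalized symmetrically or by rows. Both are entrywise nonnegative. We have $\mL\vone=\vone$ for the random walk GCN on any graph, and for the vanilla GCN on a regular graph.

\subsection{Norm-based Bounds}
\textbf{Margin loss.} The margin of $f$ at $z$ is $f(z)[y]-\max_{j\ne y}f(z)[j]$. Let $L_\gamma(f)$ be the probability that the margin is at most $\gamma$. Let $\hat L_\gamma(f)$ be the frequency of this event in an i.i.d.\ training set $z_1,\dots,z_m$, where $m\ge2$.

\textbf{PAC-Bayesian inequality} \cite{seeger,mcallester}. Fix a prior $P$ on predictors and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, the population and empirical losses averaged over any posterior $Q$ satisfy
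\begin{align}\label{eq:pb}
L(Q)\le\hat L(Q)+\sqrt{2\hat L(Q)\,\xi_Q}+2\xi_Q,\qquad \xi_Q=\frac{\KL(Q\|P)+\ln\frac{m+1}{\delta}}{m}.
\end{align}

\textbf{Earlier bounds for GCNs.} Let $\Phi(\vw)=\prod_l\Norm{\mW_l}_2^2\sum_l r_l$, and suppose that the rows of $\mX$ have norm at most $B$. The bound of \cite{liao}, as refined in \cite{sun}, and the statement of \cite[Theorem 1]{yi} both have the form
\begin{align}\label{eq:old}
L_0(f_{\vw})\le\hat L_\gamma(f_{\vw})+\gO\Bigg(\sqrt{\frac{B^2\,\Omega\,\Phi(\vw)+\ln\frac{dm}{\delta}}{\gamma^2m}}\Bigg),
\end{align}
with $\Omega=d^2h\ln(dh)\Norm{\mL}_2^{2d-2}$ and $\Omega=d^2K\frac1n\Norm{\mL^{d-1}\vone}^2$, respectively.

\textbf{Complexity measures.} Let $\va\in\R^n$ list the Euclidean norms of the rows of $\mX$. Our bounds use
\begin{align}\label{eq:defs}
\Psi(\vw)=\prod_{l=1}^d\Norm{\mW_l}_2^2\sum_{l=1}^{d-1}r_lr_{l+1},\qquad
\mu(z)=\min\Big\{\frac1n\vone^T|\mL|^{d-1}\va,\ \frac{\Norm{\mL}_2^{d-1}\Norm{\va}}{\sqrt n}\Big\}.
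\end{align}
When $\mL$ is nonnegative, the first term attains the minimum.

\subsection{A Compression Framework}
Our posterior is a distribution over small random networks that imitate $f_{\vw}$. Three of its ingredients appear in \cite{shamir}. Neurons are sampled according to their outgoing weights, as in approximate matrix multiplication \cite{drineas}. Singular values above $1/2$ are treated separately. The variance added by a layer is charged to the squared norm that the layer dissipates, and these charges telescope over the depth.

To reach accuracy $\epsilon$, this keeps about $r_{l+1}/\epsilon^2$ neurons in layer $l$, each with about $r_l/\epsilon^2$ incoming weights. Storing all the weights accurately costs $\epsilon^{-4}$. We store most sampled neurons with a large amount of Gaussian noise, which is cheap in KL divergence, and cancel the resulting bias with geometrically fewer neurons stored geometrically more accurately. This is the multilevel Monte Carlo principle \cite{giles}, which Daniely and Granot \cite{daniely24} used for networks of depth two.

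In a deep network, weight noise is multiplied by the incoming state, which is itself noisy, and large noise could compound from layer to layer. The new step is a representation of the state that prevents this. The part of the signal that passes through a layer linearly is stored at a small scale, and only the remainder is sampled. The squared norms of the states then have a bounded sum over all layers.

\section{PAC-Bayesian Generalization Bounds}\label{sec:main}

\begin{theorem}\label{thm:upper}
Fix $d,K\ge2$, $\delta\in(0,1)$ and any distribution of samples. Let $\hat\mu=\max_{i\le m}\mu(z_i)$. With probability at least $1-\delta$, every ReLU GCN of depth $d$, of any widths, and every $\gamma>0$ satisfy
\begin{align}
L_0(f_{\vw})\le\hat L_\gamma(f_{\vw})+\gO\Big(\sqrt{\hat L_\gamma(f_{\vw})\,\xi}+\xi\Big),\qquad
\xi=\frac{\hat\mu^2\,\Psi(\vw)\ln^2(m)\ln(Km)}{\gamma^2m}+\frac{\ln\frac1\delta}{m}.
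\end{align}
In particular, $L_0(f_{\vw})\le\hat L_\gamma(f_{\vw})+\gO(\sqrt\xi)$.
\end{theorem}

\begin{corollary}\label{cor:rad}
Fix $\beta_l>0$ and $\bar r_l\ge1$. On any $m$ inputs with $\mu(z_i)\le1$, the scalar-valued ReLU GCNs with $\Norm{\mW_l}_2\le\beta_l$ and $\Norm{\mW_l}_F^2\le\bar r_l\beta_l^2$ have empirical Rademacher complexity
\begin{align}
\gO\Bigg(\prod_{l=1}^d\beta_l\ \sqrt{\frac{\sum_{l<d}\bar r_l\bar r_{l+1}}{m}}\ \ln^2m\Bigg).
\end{align}
\end{corollary}
\begin{proof}
Both statements are proved in Section~\ref{sec:upper}.
\end{proof}

\begin{remark}
We have $\Psi(\vw)\le r_{\max}\Phi(\vw)$, where $r_{\max}=\max_lr_l\le h$, and $\mu(z)\le B\Norm{\mL}_2^{d-1}$. Up to logarithms, Theorem~\ref{thm:upper} therefore replaces the factor $d^2h$ of \cite{liao,sun} and \cite[Theorem 2]{yi} by $r_{\max}$. For nonnegative $\mL$,
\begin{align}
\mu(z)^2\le B^2\Big(\frac1n\vone^T\mL^{d-1}\vone\Big)^2\le\frac{B^2}{n}\Norm{\mL^{d-1}\vone}^2,
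\end{align}
and the second inequality is strict unless $\mL^{d-1}\vone$ is constant. Only the training graphs enter $\hat\mu$.

For feedforward networks, take $n=1$ and $\mL=1$, so that $\mu$ is the norm of the input. Corollary~\ref{cor:rad} gives the sample complexity of \cite[Theorem 1]{shamir} with $(\prod_l\beta_l/\epsilon)^2$ in place of $(\prod_l\beta_l/\epsilon)^4$, up to logarithms. Moreover, $\sum_lr_lr_{l+1}$ is at most both $d\prod_lr_l$ and $(\sum_lr_l^{2/3})^3$, and the $(2,1)$-norm of $\mW_l$ is at least $r_l\Norm{\mW_l}_2$. So, up to logarithms, the corollary also implies the $m^{-1/2}$ Frobenius bound of \cite{golowich} and the bound of \cite{bartlett} with zero reference matrices, for ReLU. Table~\ref{tab} summarizes the comparison.
\end{remark}

\begin{table}[h]
\centering
\caption{Sample size for a small constant gap, up to logarithms, with two classes, hidden layers of stable rank $r$, and $R=\hat\mu\prod_l\Norm{\mW_l}_2/\gamma$. The graph is a single node.}
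\label{tab}
\begin{tabular}{cccccc}
\hline
\cite{neyshabur,liao,sun} & \cite{bartlett} & \cite{golowich} & \cite{shamir} & Theorem~\ref{thm:upper} & Theorem~\ref{thm:lower} (lower bound)\\
\hline
$d^3hrR^2$ & $d^3r^2R^2$ or more & $dr^{d-1}R^2$ & $dr^2R^4$ & $dr^2R^2$ & $dr^{2-\eta}R^2$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $d,r\ge2$ be integers, let $R\ge1$ and $\Lambda=\ln(drR)$, and suppose that
\begin{align}\label{eq:range}
d\ge C_\eta\ln r,\qquad r\ge C_\eta\Lambda,\qquad R^2\ge C_\eta r^{\eta}\Lambda^5 .
\end{align}
Fix any entrywise nonnegative $\mL$ and $\va$ with $\mu=\frac1n\vone^T\mL^{d-1}\va>0$. Then there are
\begin{align}
N\ge\frac{d\,r^{2-\eta}R^2}{C_\eta\Lambda^6}
\end{align}
feature matrices with row norms $\va$ such that each labeling of them by two classes is realized, with all margins greater than $\mu/R$, by a ReLU GCN of depth $d$ with $\Norm{\mW_l}_2\le1$ and $\operatorname{rank}\mW_l\le r$ for all $l$.

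Consequently, there is a distribution for which every training set of size $m\le N/2$ admits such a network with $\hat L_{\mu/R}(f_{\vw})=0$ and $L_0(f_{\vw})\ge\frac12$.
\end{theorem}
\begin{proof}
The construction is given in Section~\ref{sec:lower}.
\end{proof}

\begin{remark}
The stable rank is at most the rank, so these networks have $\mu^2\Psi(\vw)/\gamma^2\le dr^2R^2$ at $\gamma=\mu/R$. In the range \eqref{eq:range}, the two theorems thus agree up to $r^\eta$ and logarithms, on each individual graph with nonnegative $\mL$.

To test \cite[Theorem 1]{yi}, take any nonnegative $\mL$ with $\mL\vone=\vone$, and $\va=\vone$. Let $\eta=\frac12$, $R=r$, $d=\lceil C_\eta\ln r\rceil$ and $m=\lceil r^{13/4}\rceil$. For large $r$, \eqref{eq:range} holds and $m\le N/2$. Multiply $\mW_d$ by $R$, so that $\gamma=B=1$, $\Omega=2d^2$ and $\Phi(\vw)\le dr^3$. The error term in \eqref{eq:old} tends to zero as $r\to\infty$, while the gap is at least $\frac12$ for every training set. Hence that statement fails for every value of its absolute constant. Extra polynomial factors in $d$ or $\ln m$ would not repair it.
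\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Multilevel Designs and Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
The first three steps prove the following proposition. The fourth deduces Theorem~\ref{thm:upper} and Corollary~\ref{cor:rad}.

\begin{proposition}\label{prop}
Fix integers $J\ge7$ and $\rho_1,\dots,\rho_d\ge1$, and put $\alpha=J2^{-J}$, so that $\alpha\le\frac1{16}$. There is a prior $P$ on predictors, depending only on these integers, $h_0$ and $K$, with the following property. For each GCN with $\Norm{\mW_l}_2\le1$ and $\Norm{\mW_l}_F^2\le\rho_l$ there is a posterior $Q$ such that
\begin{align}
\E_{g\sim Q}\Norm{g(z)-f_{\vw}(z)}_\infty^2&\le200\,\alpha\,\mu(z)^2\quad\text{for every }z,\label{eq:acc}\\
\KL(Q\|P)&=\gO\Big(2^J\sum_{l<d}\rho_l\rho_{l+1}\big(J+\ln(dK\rho_{l+1})\big)\Big).\label{eq:kl}
\end{align}
\end{proposition}

\subsubsection{Posterior design}
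Put $\mL_l=\mL$ for $l<d$ and $\mL_d=\frac1n\vone^T$. The true pre-activations are $\mZ_1=\mL_1\mX\mW_1$ and $\mZ_{l+1}=\mL_{l+1}\phi(\mZ_l)\mW_{l+1}$, and $\mZ_d=f_{\vw}(z)^T$.

The random network computes state matrices $\mS_l$, with one row for each row of $\mZ_l$. A row consists of a \emph{head} of length $4\rho_l$ and a \emph{tail} of length $q_l=\rho_l(2^{J+1}-1)$. We also define random matrices $\mM_l=[\mM_l',\mM_l'']$, with $h_l$ rows and with columns split in the same way, such that $\tilde\mZ_l=\mS_l\mM_l^T$ approximates $\mZ_l$. The predictor does not store $\mM_l$ and does not compute $\tilde\mZ_l$. With $\nu_l=d$ for $l<d$ and $\nu_d=1$, we will have
\begin{align}\label{eq:M}
\E\Norm{\mM_l'}_F^2\le\nu_l\rho_l,\qquad\E\Norm{\mM_l''}_F^2\le4\rho_l .
\end{align}
All random draws below are independent, and none depends on the input.

\textbf{First layer.} Let $\mGamma\in\R^{q_1\times h_0}$ have i.i.d.\ $\mathcal N(0,1/q_1)$ entries. Set $\mS_1=\mL_1[\vzero,\mX\mGamma^T]$ and $\mM_1=[\vzero,\mW_1^T\mGamma^T]$. Then \eqref{eq:M} holds because $\E\mGamma^T\mGamma=\mI$.

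\textbf{From layer $l$ to layer $l+1$.} Abbreviate $\mM=\mM_l$, $\mA=\mW_{l+1}^T$, $\rho=\rho_{l+1}$ and $\nu=\nu_{l+1}$. Fewer than $4\rho$ singular values of $\mA$ exceed $\frac12$. Let $\mV\in\R^{h_l\times4\rho}$ contain the corresponding right singular vectors, padded with zero columns, and let $\mP=\mV\mV^T$. Put $p_j=\Norm{\mA\ve_j}^2/\Norm{\mA}_F^2$, and for $p_j>0$ define
\begin{align}
\vu_j=\frac{\mA\ve_j}{\sqrt{p_j}},\qquad\vb_j=\frac{\mM^T\ve_j}{\sqrt{p_j}},\qquad\vc_j=\frac{\mM^T\mP\ve_j}{\sqrt{p_j}} .
\end{align}
Then $\Norm{\vu_j}^2\le\rho$. For a state $\vs$ and $\vx=\mM\vs$, positive homogeneity of $\phi$ gives
\begin{align}\label{eq:rep}
\mA\phi(\vx)=\mA\mP\vx+\sum_{j:\,p_j>0}p_j\vu_j\big(\phi(\vb_j^T\vs)-\vc_j^T\vs\big).
\end{align}
We estimate the sum at levels $t=0,\dots,J$, with sample sizes and noise variances
\begin{align}
N_t=\rho2^{J-t},\qquad\sigma_t^2=\frac{2^{-t}}{32}\quad(t<J),\qquad\sigma_J^2=\frac{2^{-J}}{32\,d\rho}.
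\end{align}
Note that $\sum_tN_t=q_{l+1}$. For each $t$ and $i\in[N_t]$, draw an index $j=j(t,i)$ from $(p_j)$ and two standard Gaussian vectors $\vg,\vg'$, and set
\begin{align}\label{eq:Delta}
\Delta_{t,i}(\vs)=\phi\big((\vb_j+\sigma_t\vg)^T\vs\big)-
\begin{cases}(\vc_j+\sigma_0\vg')^T\vs,&t=0,\\ \phi\big((\vb_j+\sigma_{t-1}\vg')^T\vs\big),&t\ge1.\end{cases}
\end{align}
Let $\mT=\mV^T\mM+\sigma_J\mG$, where $\mG$ is a standard Gaussian matrix. Define
\begin{align}
\vs^+=\bigg(\frac{\mT\vs}{\sqrt\nu},\ \Big(\frac{2^{t/4}\Delta_{t,i}(\vs)}{\sqrt{N_t}}\Big)_{t,i}\bigg),\qquad
\mM_{l+1}=\bigg[\sqrt\nu\,\mA\mV,\ \Big(\frac{2^{-t/4}\vu_{j(t,i)}}{\sqrt{N_t}}\Big)_{t,i}\bigg].
\end{align}
To obtain $\mS_{l+1}$, apply the map $\vs\mapsto\vs^+$ to every row of $\mS_l$ and multiply on the left by $\mL_{l+1}$. Since $\sum_t2^{-t/2}<4$, \eqref{eq:M} holds for $\mM_{l+1}$.

\textbf{Readout.} The prediction is $g(z)=(\mM_d+\sigma_{\rm o}\mG_{\rm o})\mS_d^T$, where $\mG_{\rm o}$ is standard Gaussian and $\sigma_{\rm o}^2=\alpha/\ln(2K)$.

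The predictor $g$ is determined by $\mGamma$, the noisy vectors in \eqref{eq:Delta}, the rows of the matrices $\mT$, and the noisy readout matrix. Let $Q$ be the law of these \emph{stored parameters}. Their dimensions do not involve the hidden widths.

\subsubsection{Perturbation bound}
\textbf{One layer.} Fix $\mM$ and $\vs$. Put $\vx=\mM\vs$ and $\vx^+=\mM_{l+1}\vs^+$, and let $D(\vx)=\Norm{\vx}^2-\Norm{\mA\phi(\vx)}^2\ge0$ be the dissipated energy. We claim that, over the draws of this layer and for every fixed vector $\vv$,
\begin{align}
\E\Norm{\vx^+-\vv}^2&\le(1+\tfrac1d)\Norm{\mA\phi(\vx)-\vv}^2+\alpha\big(D(\vx)+\Norm{\vs}^2\big),\label{eq:a}\\
\E\Norm{\vs^+}^2&\le\tfrac1\nu\Norm{\vx}^2+3D(\vx)+\tfrac12\Norm{\vs}^2 .\label{eq:b}
\end{align}
The choice of $\mP$ gives $\Norm{(\mI-\mP)\vy}^2\le\frac43(\Norm{\vy}^2-\Norm{\mA\vy}^2)$ for all $\vy$. For ReLU we have $\Norm{\phi(\vx)-\vx}^2=\Norm{\vx}^2-\Norm{\phi(\vx)}^2$. Hence
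\begin{align}
\sum_jp_j\big(\phi(\vb_j^T\vs)-\vc_j^T\vs\big)^2\le\Norm{\phi(\vx)-\mP\vx}^2
=\Norm{(\mI-\mP)\phi(\vx)}^2+\Norm{\mP(\phi(\vx)-\vx)}^2\le\tfrac43D(\vx).
\end{align}
Since $\phi$ is $1$-Lipschitz and $\vg'$ is centered and independent of $(j,\vg)$, we get $\E\Delta_{0,i}^2\le\frac83D(\vx)+3\sigma_0^2\Norm{\vs}^2$. For $t\ge1$ we get $\E\Delta_{t,i}^2\le(\sigma_t^2+\sigma_{t-1}^2)\Norm{\vs}^2$. Thus
\begin{align}\label{eq:second}
\E\Delta_{0,i}^2\le3D(\vx)+\tfrac3{32}\Norm{\vs}^2,\qquad\E\Delta_{t,i}^2\le\tfrac3{32}2^{-t}\Norm{\vs}^2\quad(t\ge1).
\end{align}
The tail of $\vs^+$ therefore has second moment $\sum_t2^{t/2}\E\Delta_{t,1}^2\le3D(\vx)+\frac38\Norm{\vs}^2$. Also $\E\Norm{\mT\vs}^2\le\Norm{\vx}^2+4\rho\sigma_J^2\Norm{\vs}^2\le\Norm{\vx}^2+\frac18\Norm{\vs}^2$. This proves \eqref{eq:b}.

For \eqref{eq:a}, write
\begin{align}
\vx^+=\mA\mP\vx+\sigma_J\mA\mV\mG\vs+\sum_{t=0}^J\frac1{N_t}\sum_{i=1}^{N_t}\vu_{j(t,i)}\Delta_{t,i}(\vs).
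\end{align}
The expectations of the levels telescope. Comparing with \eqref{eq:rep}, we find
\begin{align}
\E\vx^+-\mA\phi(\vx)=\mA\sum_{j:\,p_j>0}\sqrt{p_j}\,\theta_j\ve_j,\qquad\theta_j=\E\phi\big((\vb_j+\sigma_J\vg)^T\vs\big)-\phi(\vb_j^T\vs).
\end{align}
As $|\theta_j|\le\sigma_J\Norm{\vs}$, this bias has norm at most $\sigma_J\Norm{\vs}$. By independence and \eqref{eq:second},
\begin{align}
\E\Norm{\vx^+-\E\vx^+}^2\le\rho\sigma_J^2\Norm{\vs}^2+\sum_t2^{t-J}\E\Delta_{t,1}^2\le2^{-J}\Big(3D(\vx)+\frac{3J+4}{32}\Norm{\vs}^2\Big).
\end{align}
Finally, $\Norm{\E\vx^+-\vv}^2\le(1+\frac1d)\Norm{\mA\phi(\vx)-\vv}^2+(1+d)\sigma_J^2\Norm{\vs}^2$, and $(1+d)\sigma_J^2\le2^{-J}/16$. Adding the variance gives \eqref{eq:a}.

\textbf{All layers.} Fix $z$ and any $\bar\mu>\mu(z)$. Lemma~\ref{lem:graph} supplies node-weighted seminorms with $\Norm{\mL_l\mY}_{(l)}\le\Norm{\mY}_{(l-1)}$ and $\Norm{\mX}_{(0)}\le\bar\mu$, the last of which is Euclidean. Define
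\begin{align}
e_l=\E\Norm{\tilde\mZ_l-\mZ_l}_{(l)}^2,\quad\zeta_l=\E\Norm{\tilde\mZ_l}_{(l)}^2,\quad s_l=\E\Norm{\mS_l}_{(l)}^2,\quad D_l=\zeta_l-\E\Norm{\phi(\tilde\mZ_l)\mW_{l+1}}_{(l)}^2\ge0 .
\end{align}
Condition on the first $l$ layers. At each node apply \eqref{eq:b}, and apply \eqref{eq:a} twice: with $\vv$ the corresponding row of $\phi(\mZ_l)\mW_{l+1}$, and with $\vv=\vzero$. Sum with the node weights of $\Norm{\cdot}_{(l)}$, and then use the contraction property of $\mL_{l+1}$. No independence between nodes is needed. We obtain
\begin{align}
e_{l+1}&\le(1+\tfrac1d)e_l+\alpha(D_l+s_l),\\
\zeta_{l+1}&\le(1+\tfrac1d)\zeta_l-D_l+\alpha(D_l+s_l),\\
s_{l+1}&\le\zeta_l/\nu_{l+1}+3D_l+\tfrac12s_l .
\end{align}
Let $F_l=e_l+16\alpha\zeta_l+4\alpha s_l$, and recall that $16\alpha\le1$. In the resulting bound on $F_{l+1}$, the coefficient of $D_l$ is at most $(1-16+1+12)\alpha<0$, and that of $s_l$ is at most $(1+1+2)\alpha=4\alpha$. Therefore
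\begin{align}
F_{l+1}\le\Big(1+\frac1d+\frac1{4\nu_{l+1}}\Big)F_l,\qquad\text{and so}\qquad F_d\le e^{3/2}F_1 .
\end{align}
For a row $\vx$ of $\mX$, we have $\E\Norm{\mGamma\vx}^2=\Norm{\vx}^2$. The vector $\mW_1^T\mGamma^T\mGamma\vx$ has mean $\mW_1^T\vx$ and total variance $(\Norm{\mW_1}_F^2\Norm{\vx}^2+\Norm{\mW_1^T\vx}^2)/q_1\le\alpha\Norm{\vx}^2$. Thus $e_1\le\alpha\bar\mu^2$, $\zeta_1\le(1+\alpha)\bar\mu^2$ and $s_1\le\bar\mu^2$. It follows that $F_1\le22\alpha\bar\mu^2$ and $F_d\le100\alpha\bar\mu^2$.

The largest square among $K$ standard Gaussians has mean at most $4\ln(2K)$. Hence
\begin{align}
\E\Norm{g(z)-f_{\vw}(z)}_\infty^2\le2e_d+8\alpha s_d\le2F_d\le200\alpha\bar\mu^2 .
\end{align}
Letting $\bar\mu\downarrow\mu(z)$ proves \eqref{eq:acc}.

\subsubsection{Prior variance}
Under $P$ all stored parameters are independent, and $\mGamma$ has the same law as under $Q$. Under $Q$, conditionally on $\mGamma$ and all sampled indices, the matrices $\mM_l$ are fixed and the other stored parameters are independent Gaussians. By convexity, $\KL(Q\|P)$ is at most the sum of their expected conditional divergences from the prior. In particular, neither $\mGamma$ nor the sampled indices cost anything.

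In the step from $l$ to $l+1$, the conditional mean of a stored vector is $\vb_j$, $\vc_j$ or a row of $\mV^T\mM$. Average over $j$ and use \eqref{eq:M}. In each case the head of this mean has second moment at most $d\rho_l$, and its tail has second moment at most $4\rho_l$. Give the head and the tail the Gaussian priors of Lemma~\ref{lem:gauss}. A stored vector with noise variance $\sigma^2$ then costs at most
\begin{align}
c(\sigma)=2\rho_l\ln(1+d\sigma^{-2})+\min\big\{2\rho_l\sigma^{-2},\ \rho_l2^J\ln(1+\sigma^{-2})\big\}.
\end{align}
For $t<J$, at most $3N_t$ stored vectors have noise $\sigma_t$. For these we use the first term of the minimum and the identity $N_t\sigma_t^{-2}=32\rho_{l+1}2^J$. Exactly $5\rho_{l+1}$ stored vectors have noise $\sigma_J$, and for these we use the second term. Every logarithm that occurs is $\gO(J+\ln(d\rho_{l+1}))$, so
\begin{align}
3\sum_{t<J}N_tc(\sigma_t)+5\rho_{l+1}c(\sigma_J)=\gO\big(2^J\rho_l\rho_{l+1}(J+\ln(d\rho_{l+1}))\big).
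\end{align}
Since $\E\Norm{\mM_d}_F^2\le5\rho_d$, Lemma~\ref{lem:gauss} bounds the cost of the readout by $5\rho_d/(2\sigma_{\rm o}^2)=\gO(2^J\rho_d\ln(2K))$. This proves \eqref{eq:kl}, and with it Proposition~\ref{prop}.

\subsubsection{Generalization bounds}
\textbf{Margin bound.} Fix $(J,\rho_1,\dots,\rho_d)$ and put $\tau=\sqrt{12800\,\alpha}$. Let $k$ be the least odd integer with $k\ge8\ln m$, and let $\bar g$ be the coordinatewise median of $k$ independent predictors. We use the prior $P^{\otimes k}$, and the loss that equals one when the margin of $\bar g$ at $z$ is at most $\tau\mu(z)/2$. Apply \eqref{eq:pb} with confidence parameter $\delta2^{-J-\sum_l\rho_l}$. With probability at least $1-\delta$, it holds for all tuples at once.

Now let $\vw$ and $\gamma$ be given. Put $\Pi=\prod_l\Norm{\mW_l}_2$, $R=\hat\mu\Pi/\gamma$ and $\Sigma=\sum_{l<d}r_lr_{l+1}$. If $R<\frac12$, then $\hat L_\gamma(f_{\vw})=1$ by Lemma~\ref{lem:graph}. If $R^2\Sigma>m$, then $\xi$ exceeds an absolute constant. The theorem is trivial in both cases. So assume $R\ge\frac12$ and $R^2\Sigma\le m$, which implies that $R$, $d$ and all $r_l$ are $\gO(m)$.

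Take $\rho_l=\lceil r_l\rceil$, and take the least $J\ge7$ with $\tau R\le1$. Then $J=\gO(\ln m)$ and $2^J=\gO(R^2\ln m)$. By homogeneity, $f=f_{\vw}/\Pi$ is the GCN with weights $\mW_l/\Norm{\mW_l}_2$. Let $Q$ be its posterior from Proposition~\ref{prop}.

For each $z$, Markov's inequality and \eqref{eq:acc} show that $\Norm{g(z)-f(z)}_\infty\le\tau\mu(z)/4$ with probability at least $\frac34$. The median satisfies the same inequality whenever a majority of the $k$ predictors do. By Hoeffding's inequality, this fails with probability at most $e^{-k/8}\le1/m$. Outside the failure event, the margins of $f$ and $\bar g$ at $z$ differ by at most $\tau\mu(z)/2$. Since $\tau\mu(z_i)\le\gamma/\Pi$ for all $i$, we conclude that
\begin{align}
L_0(f_{\vw})\le L(Q^{\otimes k})+\tfrac1m,\qquad\hat L(Q^{\otimes k})\le\hat L_\gamma(f_{\vw})+\tfrac1m .
\end{align}
By \eqref{eq:kl}, $k\KL(Q\|P)=\gO(R^2\Sigma\ln^2(m)\ln(Km))$. The same quantity bounds $\ln(m+1)+J+\sum_l\rho_l$, because $\sum_l\rho_l\le4\Sigma$. Substituting into \eqref{eq:pb} proves Theorem~\ref{thm:upper}.\hfill$\square$

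\textbf{Rademacher bound.} By homogeneity, assume $\beta_l=1$, so that $|f_{\vw}(z_i)|\le1$. We may also assume $\Sigma=\sum_l\bar r_l\bar r_{l+1}\le m$. For $u\in[m^{-1/2},1]$, apply Proposition~\ref{prop} with $K=1$, $\rho_l=\lceil\bar r_l\rceil$ and the least $J\ge7$ such that $400\alpha\le u^2$. All the divergences are then at most some $\kappa=\gO(\Sigma u^{-2}\ln^2m)$.

Let $\mathcal B$ be the ball of radius $u$ around $f_{\vw}$ in the empirical $L_2$ metric. By \eqref{eq:acc}, $Q(\mathcal B)\ge\frac12$. The data-processing inequality gives $\kappa\ge\frac12\ln(1/P(\mathcal B))-\ln2$, that is, $P(\mathcal B)\ge\frac14e^{-2\kappa}$. So at most $4e^{2\kappa}$ such balls are pairwise disjoint, and the class has a $2u$-cover of that size. Dudley's entropy integral, truncated at $m^{-1/2}$, bounds the Rademacher complexity by
\begin{align}
\gO\Big(\frac1{\sqrt m}+\frac1{\sqrt m}\int_{m^{-1/2}}^1\frac{\sqrt\Sigma\,\ln m}{u}\,du\Big)=\gO\Big(\sqrt{\frac\Sigma m}\,\ln^2m\Big).
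\end{align}
This proves Corollary~\ref{cor:rad}.\hfill$\square$

\subsection{Coding Designs and Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The network is a chain of about $d/\ln r$ blocks, one of which is selected by the input. Each block stores nearly $rR^2$ codewords in a single matrix, and each codeword carries nearly $r$ labels. The main task is to read one label from a codeword, using ReLU layers of norm at most one, while losing only a small power of $r$ in amplitude. In this subsection, constants may depend on $\eta$.

A \emph{$(D,\rho)$-circuit} is a bias-free feedforward network with $D$ matrices, each of spectral norm at most $1$ and rank at most $\rho$. Each hidden unit is a ReLU or the identity, and each layer has at most $\rho$ identity units. Circuits are positively homogeneous, and no layer increases the norm. We use four closure properties.
\begin{itemize}
\item Composing with a linear contraction leaves $(D,\rho)$ unchanged.
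\item The depth can be increased freely, by factoring the last matrix through its range.
\item Composing two circuits at most adds their depths, and keeps the larger rank.
\item Running two circuits side by side keeps the larger depth and adds the ranks.
\end{itemize}
Put $c_0=2^{-10}$.

\subsubsection{Decoder}
Fix $b$ so large that $\ell=16b$ satisfies $\ell^\eta\ge16/c_0^2$ and Lemma~\ref{lem:code} supplies a generator matrix $\mG\in\F_2^{\ell\times b}$. For an array $\Theta\in\F_2^{[b]^t}$, define the unit vector
\begin{align}
\vy(\Theta)=\ell^{-t/2}(-1)^{\mG^{\otimes t}\Theta}\in\R^{[\ell]^t},
\end{align}
where the sign is taken entrywise. For $t=0$ this is a single sign. For $i\in[b]$, define the query $\vchi_i=(\ve_i,1,1)\in\R^{b+2}$.

The $b2^b$ unit vectors $(\vy(\theta),\ve_i)/\sqrt2$, for $\theta\in\F_2^b$ and $i\in[b]$, have pairwise inner products at most $\frac34$. Apply Lemma~\ref{lem:select} with these keys and the scalar maps $x\mapsto(-1)^{\theta_i}x$, evaluated at $x=1$. This gives a $(5b2^b,3\ell)$-circuit $E$ with
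\begin{align}
E(\vy(\theta),\vchi_i)=c_0(-1)^{\theta_i}.
\end{align}
The loss $c_0$ does not depend on $b$, which is what makes the construction work.

Now let $\Theta\in\F_2^{[b]^t}$, and let $\Theta_{\cdot i}$ be its slice with last index $i$. The fiber of $\vy(\Theta)$ along the last axis at position $j\in[\ell]^{t-1}$ equals $\ell^{-(t-1)/2}\vy(\theta)$, where $\theta_i=(\mG^{\otimes(t-1)}\Theta_{\cdot i})_j$. Map $\vchi_i$ isometrically to $\ell^{t-1}$ copies, each scaled by $\ell^{-(t-1)/2}$, and apply $E$ to every fiber together with its copy. The output is $c_0\vy(\Theta_{\cdot i})$. Repeat this $t$ times, carrying the unused queries along and scaling them by $c_0$ in each round. We obtain a $(5b2^bt,\ 3\ell^t+t(b+2))$-circuit with
\begin{align}\label{eq:dec}
\mathrm{Dec}\big(\vy(\Theta),\vchi_I\big)=c_0^t(-1)^{\Theta_I},\qquad I=(i_1,\dots,i_t),\quad\vchi_I=(\vchi_{i_1},\dots,\vchi_{i_t}).
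\end{align}

\subsubsection{Memory}
Let $T\ge1$, and let $k$ be even with $2^k\ge\ell^t$. The points are indexed by triples $(\tau,v,I)\in[T]\times\{0,1\}^k\times[b]^t$, so there are $N_0=T2^kb^t$ of them. A labeling is a family of arrays $\Theta^{\tau,v}\in\F_2^{[b]^t}$. Let $\mY_\tau\in\R^{\ell^t\times2^k}$ have columns $\vy(\Theta^{\tau,v})$.

The rows of $\mG^{\otimes t}$ are distinct, because a nonzero elementary tensor over $\F_2$ determines its factors. For a uniformly random labeling, the columns of $\mY_\tau$ are therefore independent unit vectors with second moment matrix $\ell^{-t}\mI$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} implies the following: if $\mS$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most one, then $\Pr(\Norm{\mS}_2\ge u)\le D(e\Norm{\E\mS}_2/u)^u$ for $u\ge\Norm{\E\mS}_2$. Apply it to $\mY_\tau\mY_\tau^T$ with
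\begin{align}
u=8\cdot2^k\ell^{-t}\ln(4T\ell^t).
\end{align}
The probability is at most $\ell^te^{-u}\le1/(4T)$. So at least $\frac34$ of all labelings satisfy $\Norm{\mY_\tau}_2^2\le u$ for every $\tau$. Fix one of them.

Take $\vx_v$, $\mU$, $\mH$ and $\lambda$ from Lemma~\ref{lem:address}, put $p=2k+t(b+2)$, and define on $\R^p$
\begin{align}
g_\tau(\vx,\vchi)=\mathrm{Dec}\big(u^{-1/2}\mY_\tau\mH\phi(\mU\vx),\ \lambda u^{-1/2}\vchi\big).
\end{align}
This is a $(5b2^bt+2,\ 3\ell^t+p)$-circuit. By \eqref{eq:dec}, $g_\tau(\vx_v,\vchi_I)=\lambda u^{-1/2}c_0^t(-1)^{\Theta^{\tau,v}_I}$.

Let $q=\lceil8\ln(2T)\rceil$, and choose unit vectors $\vv_1,\dots,\vv_T\in\R^q$ with pairwise inner products at most $\frac34$. Normalized random sign vectors have this property with positive probability, since $T^2e^{-9q/32}<1$. A second application of Lemma~\ref{lem:select} gives a circuit $F$, of depth $T(5b2^bt+6)$ and rank $3\ell^t+3p+q+2$, with
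\begin{align}\label{eq:F}
F\Big(\vv_\tau,\,1,\,\frac{(\vx_v,\vchi_I)}{\sqrt p}\Big)=\frac{\lambda c_0^{t+1}}{\sqrt{up}}\,(-1)^{\Theta^{\tau,v}_I}.
\end{align}
These $N_0$ inputs do not depend on the labeling. They have a common norm, which is at most $\sqrt3$.

\subsubsection{Choice of parameters}
Let $t$ be the largest integer with $8\ell^t\le r$. For large $C_\eta$ we have
\begin{align}
1\le t\le\ln r,\qquad\ell^t\ge\frac r{8\ell},\qquad(16/c_0^2)^t\le r^\eta .
\end{align}
Let $T=\lfloor d/(5b2^bt+6)\rfloor$. Let $k$ be the largest even integer with
\begin{align}
2^k\le\frac{c_0^{2t}\ell^tR^2}{C'\Lambda^5},
\end{align}
where $C'\ge1$ is fixed below and $C_\eta$ is then taken large in terms of $C'$ and $b$. By \eqref{eq:range}, $T\ge1$ and $2^k\ge\ell^t$. The numbers $k$, $p$, $q$, $\ln N_0$ and $\ln(4T\ell^t)$ are all $\gO(\Lambda)$, with constants independent of $C'$. Hence $F$ is a $(d,r-1)$-circuit.

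Lemma~\ref{lem:offset} converts $F$ into a pure ReLU network $F'$ of depth $d$, with spectral norms at most $1$ and ranks at most $r$. It appends to every input the same coordinate, of size $\gO(\sqrt\Lambda)$. Rescale the resulting inputs to unit vectors $\hat\vx$. By \eqref{eq:F} and $\lambda\ge1/(2k)$,
\begin{align}
|F'(\hat\vx)|^{-2}=\gO\big(\Lambda\,u\,p\,k^2c_0^{-2t}\big)=\gO\big(\Lambda^52^k\ell^{-t}c_0^{-2t}\big)=\gO(R^2/C').
\end{align}
Choose $C'$ so that this is at most $R^2$. For some $c>0$ depending only on $\eta$, the number of points is
\begin{align}
N_0=T\,2^k\Big(\frac\ell{16}\Big)^t\ge\frac{T\,\ell^{2t}R^2}{4C'\Lambda^5}\Big(\frac{c_0^2}{16}\Big)^t\ge c\,\frac{d\,r^{2-\eta}R^2}{\Lambda^6}.
\end{align}
We have realized more than $2^{N_0-1}\ge\sum_{i<N_0/2}\binom{N_0}{i}$ sign patterns. By the Sauer--Shelah lemma \cite{sauer}, all sign patterns are realized on some subset of $N\ge N_0/2$ points.

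\subsubsection{Generalization gap}
Use the feature matrices $\mX=\va\hat\vx^T$ and the weights of $F'$, with its output replaced by $(F',-F')/\sqrt2$. Since $\mL^l\va$ is nonnegative, induction shows that $\mH_l$ is the outer product of $\mL^l\va$ with the $l$-th hidden vector of $F'$ at $\hat\vx$. Thus $f_{\vw}(z)=\mu\,(F'(\hat\vx),-F'(\hat\vx))/\sqrt2$, and every margin is at least $\sqrt2\mu/R$. By adding idle units, we may give all these networks the same widths.

For the last assertion, take the uniform distribution on the $N$ inputs, with label $1$ throughout. Given a training set, choose the network that assigns class $1$ to the observed inputs and class $2$ to the others. At least half of the inputs are unobserved, so $L_0\ge\frac12$.\hfill$\square$

\section{Conclusion}\label{sec:conc}
For ReLU GCNs of depth $d$, stable rank $r$ and normalized inverse margin $R$, the sample complexity in the range \eqref{eq:range} is $dr^2R^2$, up to logarithms and an arbitrarily small power of $r$. For nonnegative propagation matrices, the graph enters through the single number $\frac1n\vone^T\mL^{d-1}\va$.

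Several questions remain. Our upper bound uses properties of ReLU, whereas the slower rate of \cite{shamir} holds for general Lipschitz activations. It also measures the weights from the origin and not from their initialization. The lower bound needs depth of order $\ln r$ and has a very large constant $C_\eta$. It therefore leaves open the dependence on $r$ at a fixed small depth, and whether the factor $r^\eta$ can be removed.

\section{Appendix}
\subsection{Useful Lemmas}
The first lemma is a layerwise form of the Schur test.

\begin{lemma}\label{lem:graph}
Let $\mL_l=\mL$ for $l<d$ and $\mL_d=\frac1n\vone^T$. For each $z$ and $\bar\mu>\mu(z)$ there are weights $\omega_{l,i}\ge0$, for $0\le l\le d$, with $\omega_{d,1}=1$, such that the seminorms $\Norm{\mY}_{(l)}^2=\sum_i\omega_{l,i}\Norm{\mY_{i,:}}^2$ satisfy
\begin{align}
\Norm{\mX}_{(0)}\le\bar\mu,\qquad\Norm{\mL_l\mY}_{(l)}\le\Norm{\mY}_{(l-1)}\quad\text{for all }\mY\text{ and }1\le l\le d .
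\end{align}
Consequently, $\Norm{f_{\vw}(z)}\le\mu(z)\prod_l\Norm{\mW_l}_2$.
\end{lemma}
\begin{proof}
If the second term in \eqref{eq:defs} attains the minimum, take $\omega_{l,i}=\Norm{\mL}_2^{2(d-1-l)}/n$ for $l<d$.

Otherwise, choose entrywise positive $\bar\mL\ge|\mL|$ and $\bar\va\ge\va$ such that $\mu'=\frac1n\vone^T\bar\mL^{d-1}\bar\va\le\bar\mu$. For $l<d$, put $\va_l=\bar\mL^l\bar\va$, $\vb_l=\frac1n(\bar\mL^T)^{d-1-l}\vone$ and $\omega_{l,i}=\mu'b_{l,i}/a_{l,i}$. Then $\vb_l^T\va_l=\mu'$ for every $l<d$, and $\Norm{\mX}_{(0)}^2\le\mu'\,\vb_0^T\va_0=(\mu')^2$. By Cauchy--Schwarz, for $1\le l<d$,
\begin{align}
\Norm{(\mL\mY)_{i,:}}^2\le a_{l,i}\sum_j\bar L_{ij}\frac{\Norm{\mY_{j,:}}^2}{a_{l-1,j}} .
\end{align}
Multiply by $\omega_{l,i}$, sum over $i$, and use $\bar\mL^T\vb_l=\vb_{l-1}$. For the readout, Cauchy--Schwarz gives $\Norm{\vb_{d-1}^T\mY}^2\le\mu'\sum_jb_{d-1,j}\Norm{\mY_{j,:}}^2/a_{d-1,j}=\Norm{\mY}_{(d-1)}^2$.

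The last assertion follows because $\phi$ does not increase row norms, and $\mW_l$ increases them by a factor of at most $\Norm{\mW_l}_2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\vb\in\R^k$ be random with $\E\Norm{\vb}^2\le v$, and let $\pi=\mathcal N(\vzero,(\sigma^2+v/k)\mI)$. Then
\begin{align}
\E\,\KL\big(\mathcal N(\vb,\sigma^2\mI)\,\|\,\pi\big)\le\frac k2\ln\Big(1+\frac v{k\sigma^2}\Big)\le\frac v{2\sigma^2}.
\end{align}
\end{lemma}
\begin{proof}
The divergence equals $\frac k2\ln(1+\frac v{k\sigma^2})+\frac{\Norm{\vb}^2-v}{2(\sigma^2+v/k)}$, and the second term has nonpositive mean.
\end{proof}

The next proof uses maps of the form $\vx\mapsto\vx-\mA^T\phi(\mA\vx)$, which were proposed as $1$-Lipschitz layers in \cite{meunier}.

\begin{lemma}\label{lem:select}
Let the keys $\vv_1,\dots,\vv_T\in\R^q$ be unit vectors with pairwise inner products at most $\frac34$. Let $g_1,\dots,g_T:\R^p\to\R$ be $(D,\rho)$-circuits. There is a $(T(D+4),\ \rho+2p+q+2)$-circuit $F$ such that $F(\vv_\tau,1,\vx)=2^{-10}g_\tau(\vx)$ for all $\tau$ and all $\vx$ with $\Norm{\vx}_\infty\le p^{-1/2}$.
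\end{lemma}
\begin{proof}
Suppose $\Norm{\mA}_2\le1$. Then $\vy\mapsto(-\mA\vy,(\mI-\mA^T\mA)^{1/2}\vy)$ is an isometry. Apply ReLU to the first part and the identity to the second, and then apply the transpose of the isometry. The result is
\begin{align}
-\mA^T\phi(-\mA\vy)+\vy-\mA^T\mA\vy=\vy-\mA^T\phi(\mA\vy).
\end{align}
So this map is a $(2,\dim\vy)$-circuit.

Let $\vn_j=(\vv_j,-\frac78)$, so that $\Norm{\vn_j}^2\le2$. A \emph{$j$-gate} is the above map on $\vy=(\vu,\vu',\vkappa)\in\R^{s}\times\R^{s}\times\R^{q+1}$, where $\mA\vy$ has the $2s$ entries
\begin{align}
\tfrac14\big(\pm(u_i-u_i')+\vn_j^T\vkappa/\sqrt s\big),\qquad i\in[s].
\end{align}
Here $\Norm{\mA\vy}^2=\frac18(\Norm{\vu-\vu'}^2+(\vn_j^T\vkappa)^2)$, so $\Norm{\mA}_2\le1$. Suppose that $\Norm{\vu-\vu'}_\infty\le1/(16\sqrt s)$. If $\vn_j^T\vkappa\le-\frac1{16}$, all entries are nonpositive, and the gate is \emph{closed}: it acts as the identity. If $\vn_j^T\vkappa\ge\frac1{16}$, all entries are nonnegative, and the gate is \emph{open}: it acts as $\mI-\mA^T\mA$, that is,
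\begin{align}
(\vu,\vu',\vkappa)\mapsto\Big(\vu-\tfrac18(\vu-\vu'),\ \vu'+\tfrac18(\vu-\vu'),\ \vkappa-\tfrac18(\vn_j^T\vkappa)\vn_j\Big).
\end{align}

The circuit $F$ keeps three registers, initialized to $\vkappa=(\vv_\tau,1)$, $\vu=\vx/16$ and $o=0$. For $j=1,\dots,T$ it performs three steps:
\begin{enumerate}
\item append $\vu'=\vzero$ and apply a $j$-gate to $(\vu,\vu',\vkappa)$;
\item replace $\vu'$ by the scalar $o'=g_j(\vu')$;
\item apply a $j$-gate with $s=1$ to $(o',o,\vkappa)$, and discard $o'$.
\end{enumerate}
It then outputs $o$. The depth and rank follow from the closure properties.

Initially $\vn_\tau^T\vkappa=\frac18$, and $\vn_j^T\vkappa\le-\frac18$ for $j\ne\tau$. In rounds $j<\tau$ the first gate is closed, so $o'=g_j(\vzero)=0$, and the second gate is closed too. Nothing changes in these rounds.

In round $\tau$ the first gate is open. It produces $\vu'=\vx/128$ and leaves $\vn_\tau^T\vkappa\in[\frac3{32},\frac18]$. Then $o'=g_\tau(\vx)/128$ has modulus at most $\frac1{128}$, so the second gate is open and produces $o=2^{-10}g_\tau(\vx)$.

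Each of the two open gates changes every $\vn_j^T\vkappa$ by at most $\frac1{32}$. After round $\tau$ we therefore have $\vn_j^T\vkappa\le-\frac1{16}$ for $j>\tau$, as well as $\Norm{\vu}_\infty\le1/(16\sqrt p)$ and $|o|\le\frac1{16}$. So all later gates are closed.
\end{proof}

\begin{lemma}\label{lem:code}
For all large $b$ and $\ell=16b$, there is $\mG\in\F_2^{\ell\times b}$ with distinct nonzero rows such that $\mG\theta$ has Hamming weight at least $\ell/4$ for every $\theta\ne0$.
\end{lemma}
\begin{proof}
Choose $\mG$ uniformly at random. The condition on the rows fails with probability at most $\ell^22^{-b}$. By Hoeffding's inequality, the condition on the weights fails with probability at most $2^be^{-\ell/8}$. Both bounds tend to zero.
\end{proof}

\begin{lemma}\label{lem:address}
Let $k\ge2$ be even, and for $v\in\{0,1\}^k$ let $\vx_v=(v,\vone-v)\in\{0,1\}^{2k}$. There are matrices $\mU,\mH$ of spectral norm one and a number $\lambda\in[\frac1{2k},\frac12]$ such that $\mH\phi(\mU\vx_v)=\lambda\ve_v\in\R^{2^k}$ for all $v$.
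\end{lemma}
\begin{proof}
Index the hidden units by $\omega\in\{\pm1\}^{2k}$, and let $S_v$ be the support of $\vx_v$, which has size $k$. Let $\mU$ have rows $2^{-k}\omega^T$, and let $H_{v,\omega}=2^{-k}\prod_{i\in S_v}\omega_i$. The columns of $\mU$ are orthonormal, and so are the rows of $\mH$. For uniform $\omega$, entry $v'$ of $\mH\phi(\mU\vx_v)$ is
\begin{align}
\E\Big[\phi\Big(\sum_{i\in S_v}\omega_i\Big)\prod_{i\in S_{v'}}\omega_i\Big].
\end{align}
It vanishes for $v'\ne v$, because $S_{v'}\not\subseteq S_v$.

For $v'=v$, average first over two of the $k$ signs, and let $s$ be the sum of the others, which is even. This average is $\frac14(\phi(s+2)-2\phi(s)+\phi(s-2))$, which equals $\frac12$ if $s=0$ and vanishes otherwise. When $s=0$, the other signs have product $(-1)^{k/2-1}$. So the entry equals $\frac12(-1)^{k/2-1}\Pr(s=0)$. Zero is the most likely of the $k-1$ values of $s$, so $\Pr(s=0)\ge1/k$. Replace $\mH$ by $-\mH$ if necessary.
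\end{proof}

\begin{lemma}\label{lem:offset}
Let $F$ be a $(d,r-1)$-circuit, fix $N_0$ inputs of norm at most $\sqrt3$, and put $\beta=\sqrt{12\ln(2N_0r)}$. There is a bias-free ReLU network $F'$ of depth $d$, with spectral norms at most $1$ and ranks at most $r$, such that $F'(\vx,\beta)=F(\vx)$ on these inputs.
\end{lemma}
\begin{proof}
Carry $\beta$ through all hidden layers in one extra unit. This raises each rank by at most one and keeps the spectral norms at most $1$. In a layer where $F$ has no identity units, the extra unit can be a ReLU.

Consider a layer where $F$ has $s$ identity units, $1\le s<r$, holding a vector $\vv$ with $\Norm{\vv}\le\sqrt3$. Let $\mO$ be a uniformly random isometry from $\R^s$ onto $\vone^\perp\subset\R^{s+1}$. The map
\begin{align}
(\vv,\beta)\mapsto\mO\vv+\frac{\beta}{\sqrt{s+1}}\vone
\end{align}
is orthogonal. A coordinate of a uniform unit vector in $\R^s$ exceeds $x\ge0$ with probability at most $e^{-sx^2/2}$ \cite[Lemma 2.2]{ball}. So a given coordinate of the image is negative with probability at most $\exp(-\frac{s\beta^2}{6(s+1)})\le\frac1{2N_0r}$. By a union bound, some $\mO$ makes all coordinates nonnegative on all $N_0$ inputs, and ReLU then acts on them as the identity.

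Absorb the orthogonal map into the preceding matrix and its inverse into the following one. This changes no spectral norm and no rank. Do the same in every hidden layer.
\end{proof}

\end{document}
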